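# ONE STEP OF SGD AT THE EDGE OF STABILITY: SHARP CONCENTRATION OF THE LOSS WITHOUT A QUADRATIC MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For stochastic gradient descent (SGD) with a Gaussian batch gradient on a quadratic loss, Lee & Jang (2023) proved that the next loss exceeds its mean by $\sqrt{2\beta x}+\kappa x$ with probability at most $e^{-x}$. Here $\beta$ is its variance and $\kappa$ is a curvature scale. Their experiments, however, show that the quadratic model fails at the edge of stability. We prove the inequality, with the same constants and the exact variance, for every twice continuously differentiable loss whose Hessian grows at most polynomially. Neither convexity nor a uniform Hessian bound is needed: each tail depends on one moment of one extreme eigenvalue. We also lower the probability to $\min\{1,\sqrt{8/x}\}\,e^{-x}$, which is optimal within a factor of 11 for every $x$. The result extends the variance-sensitive Gaussian inequalities of Paouris–Valettas and Chen beyond convex functions, and it replaces the variance proxies of second-order Gaussian concentration by the variance itself.

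## 1 INTRODUCTION

Gradient descent on neural networks typically runs with the top Hessian eigenvalue near $2/\eta$, where $\eta$ is the learning rate. This regime is called the edge of stability (EoS) (Cohen et al., 2021). Lee & Jang (2023) proposed a counterpart for SGD based on the change of the loss in one step. Their Theorem 1 determines the sign of the expected change on a quadratic loss. For Gaussian batch gradients it also bounds the deviation from that expectation, so that the sign says something about an individual run.

The same paper reports that the loss stops looking quadratic once the iterate enters the unstable region. The formula for the expected change is easily repaired with Taylor's theorem. The deviation bound is harder, because its proof diagonalizes a constant Hessian. General Gaussian concentration inequalities do apply, but they either assume convexity or replace the variance by a quantity that can be arbitrarily larger.

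We remove the quadratic assumption and strengthen the conclusion. We first define a one-sided measure of the curvature seen by the gradient noise (Section 2). With it we prove the deviation bound for general losses, with an additional factor of order $x^{-1/2}$ that improves the earlier theorem even on quadratics (Section 4.1). We then give optimal bounds on the moment generating function and bound the time needed to leave an unstable region (Section 4.2). Finally, we show that the constants in the deviation cannot be lowered and that the Gaussian assumption cannot simply be dropped (Section 5).

## 2 GRADIENT NOISE AND NON-QUADRATIC LOSSES

Appendix A collects the notation. The training loss is $L(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta)$ for $\theta\in\mathbb R^m$, with Hessian $H(\theta)$. **Throughout, $L$ is $C^2$ and $\|H(\theta)\|$ is bounded by a polynomial in $\|\theta\|$.** The polynomial enters none of the bounds. Feedforward networks with tanh, softplus or GELU activations satisfy this assumption under the squared or cross-entropy loss.

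SGD updates $\theta_{t+1}=\theta_t-\eta g_\xi$, and we write $L_t=L(\theta_t)$. For batch size $b$, the batch gradient $g_\xi$ has mean $\nabla L(\theta_t)$, second moment $S_b$ and covariance $C_b=\frac{\gamma_{n,b}}bC_1$. Here $\gamma_{n,b}=1$ for sampling with replacement and $\gamma_{n,b}=\frac{n-b}{n-1}$ for sampling without. In statements about one step, all probabilities, expectations and norms $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ are conditional on $\theta_t$.

Put $\tilde H_\xi=2\int_0^1(1-s)H(\theta_t-s\eta g_\xi)\,ds$. Taylor's formula gives

$$D_t\equiv\mathbb E[L_{t+1}]-L_t=\frac{\eta^2}2\Big(\mathbb E[g_\xi^\top\tilde H_\xi g_\xi]-\frac2\eta\|\nabla L(\theta_t)\|^2\Big).\tag{1}$$

We call $D_t>0$ the *instability condition*. For quadratic $L$, the first term in parentheses is $\operatorname{tr}(HS_b)$, and we recover the condition of Lee & Jang. Identities like (1) are known (Ahn et al., 2022; Litman, 2026). Our subject is the fluctuation

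$$Z=L_{t+1}-\mathbb E[L_{t+1}],\qquad\beta=\mathbb E[Z^2].$$

**Definition 1** (one-sided interaction curvature). Let

$$K^\pm=\lambda_{\max}\big(\pm\eta^2C_b^{1/2}H(\theta_{t+1})C_b^{1/2}\big),$$

where $C_b$ is evaluated at $\theta_t$. For $x>0$, define

$$\kappa^\pm(x)=\min_{\kappa\ge0}\Big\{\kappa+6\,\big\|(K^\pm-\kappa)_+\big\|_{x+2/x}\Big\}.\tag{2}$$

The minimum exists because the expression is continuous in $\kappa$ and tends to infinity. It has the form of a higher-moment risk measure (Krokhmal, 2007). The two extreme choices of $\kappa$ give

$$\kappa^\pm(x)\le\|(K^\pm)_+\|_\infty\le\frac{\eta^2\gamma_{n,b}}b\|C_1\|\sup_\theta\|H(\theta)\|,\qquad\kappa^\pm(x)\le6\|(K^\pm)_+\|_{x+2/x}<\infty.\tag{3}$$

If $L$ is convex, then $\kappa^-(x)=0$.

## 3 RELATED WORK

For quadratic $L$ and Gaussian $g_\xi$, Theorem 1 of Lee & Jang (2023) states that

$$\mathbb P\Big(Z\ge\sqrt{2\beta x}+\tfrac{\eta^2\gamma_{n,b}}b\|H\|\|C_1\|x\Big)\le e^{-x},\qquad\mathbb P\big(Z\le-\sqrt{2\beta x}\big)\le e^{-x}.\tag{4}$$

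Its proof adapts Laurent & Massart (2000), and the second inequality implicitly uses $H\succeq0$ (see Section 5). Later work studies which curvature statistic saturates during SGD (Andreyev & Beneventano, 2024), the gap between the sharpness and $2/\eta$ (Liao et al., 2026), and balance identities for non-quadratic losses (Litman, 2026). Andreyev & Beneventano stress that an expected loss increase does not certify divergence, and we make no claim about divergence. Combinatorial Hanson–Wright inequalities (Zou et al., 2026) treat non-Gaussian sampling but keep the quadratic form.

Gaussian inequalities with the exact variance are known for the lower tail of a *convex* function $f$ (Paouris & Valettas, 2018; Valettas, 2017). Chen (2023) proved $\log\mathbb Ee^{-\lambda(f-\mathbb Ef)}\le\lambda^2\operatorname{Var}(f)/2$ for $\lambda\ge0$; see also Fernández-Unzueta et al. (2025). Huang et al. (2026) determined the optimal mean–variance tail bound in this class. In that special case their bound is better than ours, by a factor of at most 11. These results do not cover non-convex functions or the upper tail of convex ones. Gozlan et al. (2017) discuss the passage from convex to semiconvex functions for a related deviation problem.

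Second-order concentration inequalities (Adamczak & Wolff, 2015; Götze & Sambale, 2016) cover general smooth $f$. They control the Hessian from both sides, and their sub-Gaussian term involves the size of $\nabla f$ or the Frobenius norm of $\nabla^2f$. We use one side of the Hessian and the variance itself, with optimal constants.

Chen (2023) is the closest work in method, since it also obtains the exact variance from the control representation of Boué & Dupuis (1998). We use the drift of Föllmer (1985), which Lehec (2013) applied to transport inequalities, and we interpolate drifts as in Borell (2000). The problem of recovering a missing factor $x^{-1/2}$ in an exponential bound is familiar from independent sums (Talagrand, 1995). Our additions are the pathwise energy bound as a means of handling unbounded curvature, and the two inequalities of Lemma 7, which together produce the missing factor.

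## 4 CONCENTRATION OF THE LOSS BEYOND QUADRATICS

### 4.1 THE LOSS AFTER ONE STEP

**Theorem 1.** *Suppose that $g_\xi$ is normally distributed and $\beta>0$. Then for every $x>0$,*

$$\mathbb P\Big(L_{t+1}-\mathbb E[L_{t+1}]\ge\sqrt{2\beta x}+\kappa^+(x)\,x\Big)\le\min\Big\{1,\sqrt{8/x}\Big\}e^{-x},\tag{5}$$

$$\mathbb P\Big(L_{t+1}-\mathbb E[L_{t+1}]\le-\sqrt{2\beta x}-\kappa^-(x)\,x\Big)\le\min\Big\{1,\sqrt{8/x}\Big\}e^{-x}.\tag{6}$$

The proof is in Appendix B.2. If $\beta=0$, the next loss is deterministic. By (6), when the instability condition holds with margin $D_t\ge\sqrt{2\beta x}+\kappa^-(x)x$, the loss increases except with probability at most $\min\{1,\sqrt{8/x}\}e^{-x}$.

With $\bar v=\mathbb E[\nabla L(\theta_{t+1})]$, the variance satisfies

$$\beta\le\eta^2\bar v^\top C_b\bar v+\frac{\eta^4}2\,\mathbb E\operatorname{tr}\big(H(\theta_{t+1})C_bH(\theta_{t+1})C_b\big).\tag{7}$$

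This standard estimate is proved in Appendix B.1. For quadratic $L$ it is an equality with $\bar v=(I-\eta H)\nabla L(\theta_t)$, which is the formula for $\beta$ in Lee & Jang. In view of (3), Theorem 1 contains the first inequality of (4), and the second when $H\succeq0$. It gives a strictly smaller probability for all $x>8$.

For non-quadratic losses, the variance can be far smaller than the usual proxies. Take $\theta_t=0$, $\eta^2C_b=I$, $\delta=m^{-1/4}$ and

$$L(\theta)=\delta^2\sum_{i=1}^m\cos(\theta^{(i)}/\delta),$$

where $\theta^{(i)}$ is the $i$-th coordinate. Then $\beta\le1$ and $\kappa^\pm(x)\le1$, so the deviation in Theorem 1 is at most $\sqrt{2x}+x$ in every dimension. In contrast, $\mathbb E\|\nabla L(\theta_{t+1})\|^2\sim\sqrt m/2$ and $\mathbb E\|H(\theta_{t+1})\|_F^2\sim m/2$. Bounds built on these proxies give deviations of order at least $m^{1/4}\sqrt x$.

**Remark** (typical curvature suffices). Suppose $H$ is $J$-Lipschitz in operator norm. As a function of the standardized noise, $K^\pm$ is then Lipschitz with constant $J\eta^3\|C_b\|^{3/2}$. Taking $\kappa=(\mathbb EK^\pm)_+$ in (2) and applying Gaussian concentration gives

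$$\kappa^\pm(x)\le(\mathbb EK^\pm)_++6J\eta^3\|C_b\|^{3/2}\sqrt{x+2/x}.$$

**Remark** (other updates). We prove the theorem for any $C^2$ function $f$ of a standard Gaussian vector whose Hessian grows at most polynomially, with $K^\pm=\lambda_{\max}(\pm\nabla^2f)$. It therefore also applies to several steps, to momentum, and to non-Gaussian gradients computed from fresh Gaussian data, whenever the final loss is such a function.

### 4.2 EXPONENTIAL MOMENTS AND ESCAPE FROM THE UNSTABLE REGION

Under uniform curvature bounds, the variance controls the moment generating function from both sides.

**Theorem 2.** *Suppose that $g_\xi$ is normally distributed, and let $\kappa\ge0$. If $K^+\le\kappa$ almost surely, then*

$$\log\mathbb Ee^{\lambda Z}\le\frac{\lambda^2\beta}{2(1-\kappa\lambda)}\qquad\text{for }0\le\lambda<1/\kappa.\tag{8}$$

*If $K^-\le\kappa$ almost surely, then*

$$\log\mathbb Ee^{\lambda Z}\ge\frac{\lambda^2\beta}{2(1+\kappa\lambda)}\qquad\text{for }\lambda\ge0.\tag{9}$$

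*The same statements hold for $-Z$, with $K^+$ and $K^-$ exchanged.*

The case $\kappa=0$ is due to Chen (2023). Since (8) can be iterated, it gives an escape bound in which the noise covariance may depend on the iterate.

**Corollary 3.** *Suppose that each batch gradient is Gaussian given the past. Let $\mathbb V$ be a Borel set containing $\theta_0$ on which $L\le L_0+\Lambda$. Assume that $D_t\ge D>0$, $\beta\le\bar\beta$ and $K^-\le\kappa$ almost surely whenever $\theta_t\in\mathbb V$, where $\bar\beta>0$ and $\kappa\ge0$. If $x>0$ and*

$$kD\ge\Lambda+\sqrt{2k\bar\beta x}+\kappa x,$$

*then $\mathbb P(\theta_0,\dots,\theta_k\in\mathbb V)\le e^{-x}$.*

Both proofs are in Appendix B.3.

## 5 OPTIMALITY AND THE ROLE OF THE ASSUMPTIONS

In the first four examples below, $Y\sim\mathcal N(0,1)$ is the standardized noise of a one-dimensional problem.

**The probability.** For a linear loss, the left side of (5) equals $\mathbb P(Y\ge z)$ with $z=\sqrt{2x}$. The right side is $\min\{1,4/z\}e^{-z^2/2}$, which is at most $11\,\mathbb P(Y\ge z)$. For $z\ge4$, this follows from $\mathbb P(Y\ge z)\ge\frac z{1+z^2}\frac{e^{-z^2/2}}{\sqrt{2\pi}}$. For $z\le4$, it follows because $e^{z^2/2}\mathbb P(Y\ge z)$ is decreasing. Hence neither the factor $x^{-1/2}$ nor the constant in $\sqrt{2\beta x}$ can be improved. We do not claim that 11, or the 6 in (2), is best possible.

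**The curvature term.** If $L_{t+1}=\kappa Y^2/2$ with $\kappa>0$, then $\kappa^+(x)=\kappa$. For $c>0$ we have $\mathbb P(Z\ge\sqrt{2\beta x}+c\kappa x)=e^{-cx+O(\sqrt x)}$. So the coefficient of $\kappa^+(x)x$ cannot be less than 1.

**Exponential moments.** If $L_{t+1}=cY\pm\kappa Y^2/2$, then $\beta=c^2+\kappa^2/2$. As $c\to\infty$, we have $\log\mathbb Ee^{\lambda Z}=\frac{\lambda^2c^2}{2(1\mp\kappa\lambda)}+O(1)$. The ratio of the two sides of (8), respectively (9), therefore tends to 1 for every admissible $\kappa$ and $\lambda>0$.

**Negative curvature.** If $L_{t+1}=-Y^2/2$, then $\mathbb P(Z\le-\sqrt{2\beta x})=\mathbb P(Y^2\ge1+2\sqrt x)$, which exceeds $e^{-x}$ for large $x$. Thus the second inequality in (4) can fail without $H\succeq0$, and the term $\kappa^-(x)x$ in (6) is needed.

**The noise.** One might hope that Theorem 1 holds for batches from a finite dataset after adding a Bernstein term for the influence of a single example. This is false.

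**Proposition 4.** *There is a constant $C_0$ with the following property. For every $C>0$ there are $x>0$ and a finite-sum problem, sampled without replacement, such that $\eta^2\|C_b\|\sup_\theta\|H(\theta)\|\le C_0$, exchanging one example of the batch changes $L_{t+1}$ by at most 2, and*

$$\mathbb P\big(Z\ge C(\sqrt{\beta x}+x)\big)>Ce^{-x}.$$

The proof is in Appendix B.4.

## 6 CONCLUSION

With Gaussian batch gradients, the concentration of the loss after one SGD step does not depend on a quadratic model. The exact variance and a one-sided curvature control each tail, with probability within a constant factor of the Gaussian tail. The instability condition therefore retains its high-probability meaning on the non-quadratic landscapes observed at the EoS. It remains open which conditions on a finite dataset give the same conclusion, and what the best constant in front of the Gaussian tail is.

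# A NOTATIONS

| Symbol | Meaning |
|---|---|
| $D_t$, $Z$, $\beta=\sigma^2$ | mean, fluctuation and variance of $L_{t+1}-L_t$ |
| $K^\pm$, $\kappa^\pm(x)$ | curvatures of Definition 1 |
| $\mu$ | standard Gaussian measure on $\mathbb R^m$ |
| $q$, $h(q)=\int q\log q\,d\mu$ | a probability density with respect to $\mu$, and its relative entropy |
| $(B_r)_{0\le r\le1}$, $\mathcal F_r$ | standard Brownian motion in $\mathbb R^m$, and its augmented filtration |
| $(u_r)_{0\le r\le1}$ | a *drift*, meaning a bounded progressively measurable process |
| $U$, $T$, $M$ | $\int_0^1u_r\,dr$, $\int_0^1\lVert u_r\rVert^2dr$, $\int_0^1u_r^\top dB_r$ |

Every drift satisfies $\|U\|^2\le T$, $\mathbb EM=0$ and $\mathbb EM^2=\mathbb ET$.

# B PROOFS

For a Gaussian batch gradient, $Z$ has the law under $\mu$ of

$$f(w)=L\big(\theta_t-\eta\nabla L(\theta_t)-\eta C_b^{1/2}w\big)-\mathbb E[L_{t+1}].$$

We have $\nabla f=-\eta C_b^{1/2}\nabla L(\theta_{t+1})$ and $\nabla^2f=\eta^2C_b^{1/2}H(\theta_{t+1})C_b^{1/2}$, so $K^\pm=\lambda_{\max}(\pm\nabla^2f)$.

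In B.1–B.3 we use only that $f$ is $C^2$, has a Hessian of at most polynomial growth, and has mean 0 and variance $\sigma^2$ under $\mu$. This class is closed under $f\mapsto-f$, so it suffices to treat the upper tail. We write $K=\lambda_{\max}(\nabla^2f)$.

## B.1 PROOF OF (7)

Let $v_r=\mathbb E[\nabla f(B_1)\mid\mathcal F_r]$. The Clark–Ocone formula states that $f(B_1)=\int_0^1v_r^\top dB_r$. By the Itô isometry,

$$\sigma^2=\int_0^1\mathbb E\|v_r\|^2dr.\tag{10}$$

The vector $v_r$ is a function of $B_r\sim\mathcal N(0,rI)$ with Jacobian $\mathbb E[\nabla^2f(B_1)\mid\mathcal F_r]$. The Gaussian Poincaré inequality and Jensen's inequality give

$$\mathbb E\|v_r\|^2\le\|\mathbb E\nabla f(B_1)\|^2+r\,\mathbb E\|\nabla^2f(B_1)\|_F^2,$$

with equality if $\nabla^2f$ is constant. Integrating over $r$ proves (7). $\square$

## B.2 PROOF OF THEOREM 1

We begin with three standard facts.

**Lemma 5.** *Let $u$ be a drift and $s\in[0,1]$. Let $G\ge0$ be measurable, and let $\psi$ be measurable with at most polynomial growth. Then*

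$$\mathbb E[\nabla f(B_1)^\top U]=\mathbb E\int_0^1v_r^\top u_r\,dr\le\sigma\sqrt{\mathbb ET},\tag{11}$$

$$\int G\,d\mu=\mathbb E\big[G(B_1+sU)\,e^{-sM-s^2T/2}\big],\tag{12}$$

$$\log\int e^\psi d\mu\ge\mathbb E\psi(B_1+sU)-\frac{s^2}2\mathbb ET.\tag{13}$$

*Proof.* For (11), condition the integrand at time $r$ on $\mathcal F_r$, then use Cauchy–Schwarz and (10). Equation (12) is Girsanov's theorem for the bounded drift $su$. Jensen's inequality applied to (12) with $G=e^\psi$ gives (13). $\square$

Call a density *regular* if it is smooth, bounded, bounded away from zero, and has bounded derivatives of all orders. For $y>0$ and $p\ge2$, put

$$\omega_p(y)=y\big(e^y(1+2/y)\big)^{1/p}=y^{1-1/p}(y+2)^{1/p}e^{y/p}.$$

This function is increasing in $y$.

**Lemma 6.** *Let $q\le e^y$ be a regular density. There is a drift such that $B_1+U$ has law $q\,d\mu$ and*

$$\mathbb ET=2h(q)\le2y,\qquad T/2\le y-M\quad\text{almost surely}.\tag{14}$$

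*For this drift, every $s\in[0,1]$, every $p\ge2$ and every measurable $G\ge0$,*

$$\mathbb E[G(B_1+sU)\,T]\le2\omega_p(y)\,\|G\|_{L^p(\mu)}.\tag{15}$$

*Proof.* We use Föllmer's construction. The function $V(r,w)=\log\mathbb E\,q(w+B_1-B_r)$ is smooth with bounded derivatives. It satisfies $V(0,0)=0$, $V(1,\cdot)=\log q$, and

$$\partial_rV+\tfrac12\operatorname{tr}\nabla^2V+\tfrac12\|\nabla V\|^2=0.$$

Let $X$ be the strong solution of $dX_r=\nabla V(r,X_r)\,dr+dB_r$ with $X_0=0$, and set $u_r=\nabla V(r,X_r)$. Then $X_1=B_1+U$, and Itô's formula gives

$$\log q(X_1)=M+T/2.$$

Applying (12) with $s=1$ to the product $Gq$ shows that $X_1$ has law $q\,d\mu$. Both parts of (14) now follow from the last display and $\log q\le y$.

Since $0\le T\le2(y-M)$, we have

$$\mathbb ET^2\le4y^2+4\mathbb ET\le4y^2(1+2/y).$$

Also $sM+s^2T/2\le s(M+T/2)\le y$. By (12), this gives

$$\mathbb E\,G(B_1+sU)^p\le e^y\int G^pd\mu.$$

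Finally, Hölder's inequality yields

$$\mathbb E[G(B_1+sU)T]\le\big(\mathbb E\,G(B_1+sU)^p\big)^{1/p}(\mathbb ET^2)^{1/p}(\mathbb ET)^{1-2/p}.$$

Substituting the three bounds proves (15). $\square$

The first part of the next lemma limits how far a change of measure can move the mean of $f$. The second shows that mass above a level forces much more mass slightly below that level.

**Lemma 7.** *Fix $\kappa\ge0$, $p\ge2$ and $y>0$. Put $\varepsilon=\|(K-\kappa)_+\|_{L^p(\mu)}$ and $\Delta=\varepsilon\,\omega_p(y)$.*

*(i) Every density $q\le e^y$ satisfies*

$$\int fq\,d\mu\le\sigma\sqrt{2h(q)}+\kappa h(q)+\Delta.\tag{16}$$

*(ii) Suppose that $\mu(f\ge a)\ge e^{-y}$. For $\alpha\in[0,1]$, let $a_\alpha=a-\alpha(a+\kappa y)$. Then for every $\lambda>0$,*

$$\log\int e^{-2\lambda(a_\alpha-f)_+}d\mu\ge-\lambda\alpha\big(\sigma+\kappa\sqrt{2y}+2\Delta\big)-(1-\alpha)^2y.\tag{17}$$

*Proof.* Any density $q\le e^y$ can be approximated by

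$$q_j=(1-1/j)\,O_{1/j}q+1/j,$$

where $O_\tau q(w)=\int q(e^{-\tau}w+\sqrt{1-e^{-2\tau}}\,w')\,d\mu(w')$ is the Ornstein–Uhlenbeck semigroup. Each $q_j$ is a regular density bounded by $e^y$, and $q_j\to q$ in $L^2(\mu)$. By bounded convergence in measure, $h(q_j)\to h(q)$.

For a regular density bounded by $e^y$, take the drift of Lemma 6 and let $\phi(s)=f(B_1+sU)$. Since $\|U\|^2\le T$,

$$\phi''(s)\le\kappa T+R_s,\qquad R_s\equiv\big(K(B_1+sU)-\kappa\big)_+T.\tag{18}$$

By (15), $\mathbb ER_s\le2\Delta$ for all $s\in[0,1]$.

(i) By approximation we may assume that $q$ is regular. Take expectations in

$$\phi(1)=\phi(0)+\phi'(0)+\int_0^1(1-s)\phi''(s)\,ds.$$

The left side has mean $\int fq\,d\mu$, and $\mathbb E\phi(0)=0$. By (11) and (14), $\mathbb E\phi'(0)\le\sigma\sqrt{2h(q)}$. By (18), the integral has mean at most $\kappa h(q)+\Delta$.

(ii) Let $q=\mathbf 1_{\{f\ge a\}}/\mu(f\ge a)$, and use the drift of $q_j$. The error formula for linear interpolation reads

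$$\phi(1-\alpha)=(1-\alpha)\phi(1)+\alpha\phi(0)-\int_0^1k_\alpha(s)\phi''(s)\,ds,$$

where $k_\alpha(s)=\min\{\alpha s,(1-\alpha)(1-s)\}\ge0$ has integral $\alpha(1-\alpha)/2\le\alpha/2$. By (18) and (14),

$$\int_0^1k_\alpha(s)\phi''(s)\,ds\le\alpha\kappa(y-M)+\int_0^1k_\alpha(s)R_s\,ds.$$

Since $a_\alpha=(1-\alpha)a-\alpha\kappa y$, it follows that

$$a_\alpha-\phi(1-\alpha)\le(1-\alpha)\big(a-\phi(1)\big)-\alpha\big(f(B_1)+\kappa M\big)+\int_0^1k_\alpha(s)R_s\,ds.$$

The variable $f(B_1)+\kappa M$ is centered and has $L^2$ norm at most $\sigma+\kappa\sqrt{2y}$. The mean of its negative part is half its $L^1$ norm. Taking positive parts and then expectations gives

$$\mathbb E\big(a_\alpha-\phi(1-\alpha)\big)_+\le\int(a-f)_+q_j\,d\mu+\frac\alpha2\big(\sigma+\kappa\sqrt{2y}\big)+\alpha\Delta.$$

The integral on the right tends to $\int(a-f)_+q\,d\mu=0$. Apply (13) with $\psi=-2\lambda(a_\alpha-f)_+$ and $s=1-\alpha$, use $\mathbb ET\le2y$, and let $j\to\infty$. This gives (17). $\square$

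We record a consequence of (i). Let $\lambda>0$ with $\lambda\kappa<1$, and let $F=\min\{f,a\}$. Suppose that the density $q=e^{\lambda F}/\int e^{\lambda F}d\mu$ is at most $e^y$. Writing $h=h(q)$ and using $F\le f$, we obtain

$$\log\int e^{\lambda F}d\mu=\lambda\int Fq\,d\mu-h\le\lambda\sigma\sqrt{2h}-(1-\lambda\kappa)h+\lambda\Delta\le\frac{\lambda^2\sigma^2}{2(1-\lambda\kappa)}+\lambda\Delta.\tag{19}$$

*Proof of Theorem 1.* Let $p=x+2/x\ge2$. Let $\kappa$ attain the minimum in (2), and define $\varepsilon$ as in Lemma 7. Put

$$z=\sqrt{2x},\qquad a_*=\sigma z+\kappa x,\qquad a=a_*+6\varepsilon x.$$

We must show that $\mu(f\ge a)\le\min\{1,4/z\}e^{-x}$.

**Step 1: the bound $e^{-x}$.** If it fails, then $\mu(f\ge a)\ge e^{-y}$ for some $y\in(0,x)$. Since $1+2/x\le e^{2/x}$, we have $\omega_p(y)\le\omega_p(x)\le ex$. Apply (16) to $q=\mathbf 1_{\{f\ge a\}}/\mu(f\ge a)$, whose relative entropy is at most $y$. Because $\sigma>0$, this gives

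$$a\le\sigma\sqrt{2y}+\kappa y+e\varepsilon x<a,$$

a contradiction.

**Step 2: an upper bound on a truncated exponential moment.** It remains to treat $z>4$. Put $d=\log(z/4)>0$ and $y=x+d$. Suppose, for a contradiction, that

$$\mu(f\ge a)\ge e^{-y}=(4/z)e^{-x}.$$

We have $d/x=\log(x/8)/(2x)\le1/(16e)$. Therefore

$$\Delta=\varepsilon\omega_p(y)\le\varepsilon x(1+d/x)e^{1+d/p}\le\varepsilon x\,e^{1+1/(8e)}\le3\varepsilon x.\tag{20}$$

Choose $\lambda=z/(\sigma+\kappa z)$. Direct calculation gives

$$\lambda\kappa<1,\qquad\lambda(a_*+\kappa x)=2x=z^2,\qquad\frac{\lambda^2\sigma^2}{2(1-\lambda\kappa)}=\lambda a_*-x.\tag{21}$$

Let $F=\min\{f,a\}$. Our supposition implies $\int e^{\lambda F}d\mu\ge e^{\lambda a-y}$, so the density proportional to $e^{\lambda F}$ is at most $e^y$. By (19) and (21),

$$\log\int e^{\lambda F}d\mu\le\lambda a_*-x+\lambda\Delta.\tag{22}$$

**Step 3: a lower bound on the same moment.** Pointwise,

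$$\frac2\lambda e^{\lambda F}=\int_{\mathbb R}e^{\lambda c-2\lambda(c-F)_+}\,dc,$$

and $(c-F)_+=(c-f)_+$ for $c\le a$. Integrate against $\mu$, and keep only the values $c=a_\alpha$ with $0\le\alpha\le1/z$. By (21), $|da_\alpha/d\alpha|=a+\kappa y\ge z^2/\lambda$. Inserting (17) and comparing with (22), we obtain

$$2\ge z^2\int_0^{1/z}e^{I(\alpha)}d\alpha,\tag{23}$$

where

$$I(\alpha)=\lambda a_\alpha-\lambda\alpha\big(\sigma+\kappa\sqrt{2y}+2\Delta\big)-(1-\alpha)^2y-(\lambda a_*-x+\lambda\Delta).$$

Substitute $a_\alpha=(1-\alpha)(a_*+6\varepsilon x)-\alpha\kappa y$ and use the middle identity of (21):

$$I(\alpha)=-d+\alpha d(2-\lambda\kappa)-\lambda\alpha\big(\sigma+\kappa\sqrt{2y}\big)-\alpha^2y+\lambda\big[6(1-\alpha)\varepsilon x-(1+2\alpha)\Delta\big].$$

The square bracket is nonnegative by (20), since $\alpha\le1/z<1/4$. Next use $\sqrt{2y}\le z+d/z$, $\lambda(\sigma+\kappa z)=z$ and $y=z^2/2+d$:

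$$I(\alpha)\ge-d-\alpha z-\frac{\alpha^2z^2}2+\alpha d\Big(2-\lambda\kappa-\frac{\lambda\kappa}z-\alpha\Big)\ge-d-\alpha z-\frac{\alpha^2z^2}2.$$

Substitute $r=\alpha z$ in (23). Since $ze^{-d}=4$, Jensen's inequality gives

$$2\ge4\int_0^1e^{-r-r^2/2}dr\ge4e^{-2/3}.$$

This is false because $2/3<\log2$. Hence (5) holds, and applying it to $-f$ gives (6). $\square$

## B.3 PROOFS OF THEOREM 2 AND COROLLARY 3

*Proof of Theorem 2.* We may assume $\lambda>0$. By continuity, an almost sure bound on $K^\pm$ holds at every $w$.

If $K^+\le\kappa$, then $\Delta=0$ for every $y$. For each $a$, the density proportional to $e^{\lambda\min\{f,a\}}$ is bounded, so (19) applies. Letting $a\to\infty$ proves (8) by monotone convergence.

If $K^-\le\kappa$, then

$$f(B_1+U)\ge f(B_1)+\nabla f(B_1)^\top U-\kappa T/2$$

for every drift. Take $u_r=c\,v_r\mathbf 1_{\{\|v_r\|\le j\}}$ with $c=\lambda/(1+\kappa\lambda)$, and put

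$$\beta_j=\mathbb E\int_0^1\|v_r\|^2\mathbf 1_{\{\|v_r\|\le j\}}dr.$$

By (13) with $\psi=\lambda f$ and $s=1$, and by the equality in (11),

$$\log\int e^{\lambda f}d\mu\ge\lambda c\beta_j-\frac{(1+\kappa\lambda)c^2\beta_j}2=\frac{\lambda^2\beta_j}{2(1+\kappa\lambda)}.$$

By (10), $\beta_j\uparrow\beta$, which proves (9). $\square$

*Proof of Corollary 3.* Let $0<\lambda<1/\kappa$. On the event $\{\theta_t\in\mathbb V\}$, inequality (8) for $-Z$ gives

$$\mathbb E\big[e^{-\lambda(L_{t+1}-L_t)}\mid\theta_0,\dots,\theta_t\big]\le\exp\Big(-\lambda D+\frac{\lambda^2\bar\beta}{2(1-\kappa\lambda)}\Big).$$

Apply this successively for $t=k-1,\dots,0$ to $e^{-\lambda(L_k-L_0)}\mathbf 1\{\theta_0,\dots,\theta_{k-1}\in\mathbb V\}$. Since $L_k-L_0\le\Lambda$ when $\theta_k\in\mathbb V$, Markov's inequality gives

$$\mathbb P(\theta_0,\dots,\theta_k\in\mathbb V)\le\exp\Big(-\lambda(kD-\Lambda)+\frac{\lambda^2k\bar\beta}{2(1-\kappa\lambda)}\Big).$$

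Choose $\lambda$ as in (21), with $\sigma^2=k\bar\beta$. The exponent is then at most $-x$. $\square$

## B.4 PROOF OF PROPOSITION 4

Let $n$ be a large multiple of 4. Take $m=n$, $b=n/2$, $\eta=1$, $\theta_t=0$ and $a=\lceil n^{2/3}\rceil$. Fix a smooth function $\chi$ with $\chi(u)=0$ for $u\le0$ and $\chi(u)=u$ for $u\ge1$. Define

$$A(\theta)=\sum_{i\le n/2}\Big(\theta^{(i)}-\frac{\sin2\pi\theta^{(i)}}{2\pi}\Big),\qquad Q(\theta)=1+\sum_{i\le n}\sin^2\pi\theta^{(i)},\qquad L=Q\,\chi\Big(\frac{A-a}Q\Big).$$

As a function of $(A,Q)$, the last expression has first derivatives of order $O(1)$ and second derivatives of order $O(1/Q)$, with constants depending only on $\chi$. Moreover, $\|\nabla A\|^2\le4Q$ and $\|\nabla Q\|^2\le4\pi^2Q$. The Hessians of $A$ and $Q$ are diagonal with bounded entries. By the chain rule, $\sup_\theta\|H(\theta)\|$ is bounded independently of $n$. Since $L$ vanishes near 0, we also have $\nabla L(0)=0$.

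Let

$$\ell_i(\theta)=L(\theta)-2b\,(e_i-\mathbf 1/n)^\top\theta.$$

These losses average to $L$. A batch $\mathcal B$ leads to $\theta_{t+1}=2\cdot\mathbf 1_{\mathcal B}-\mathbf 1$, which is a uniformly random balanced sign vector. Its covariance has norm $\|C_b\|=n/(n-1)\le2$, which supplies the constant $C_0$.

At such a vector, $Q=1$ and $A=2N-n/2$, where $N=|\mathcal B\cap\{1,\dots,n/2\}|$. Since $A-a$ is an integer, $L_{t+1}=(A-a)_+$. Exchanging one example therefore changes $L_{t+1}$ by at most 2.

The variable $A$ is a sum of $n/2$ signs drawn without replacement from a balanced population. Hoeffding's (1963) inequality gives $\mathbb P(A\ge a)\le e^{-a^2/n}$. As $0\le L_{t+1}\le n$, both $\mathbb E[L_{t+1}]$ and $\beta$ tend to 0. On the other hand, Stirling's formula gives

$$\mathbb P(L_{t+1}=a)=\mathbb P(N=n/4+a)=\binom{n/2}{n/4+a}^2\Big/\binom n{n/2}=e^{-(8+o(1))n^{1/3}}.$$

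Take $x=9n^{1/3}$. For any fixed $C$ and all large $n$, this probability exceeds $Ce^{-x}$, while $a-\mathbb E[L_{t+1}]\ge C(\sqrt{\beta x}+x)$. $\square$
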